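\documentclass[12pt]{article}
\usepackage[paper=letterpaper,margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\err}{err}

\title{Online Resource Sharing That Is Strategyproof in Expectation and Asymptotically Egalitarian for Stationary Demands}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents who pool a resource over many rounds can share it in an egalitarian and strategyproof way if all demands are announced in advance. When demands are announced one round at a time, the standard mechanisms that equalize cumulative utility can be manipulated. We show that, in the long run, advance announcement is unnecessary. For any fixed set of agents, we construct a randomized online mechanism with two kinds of guarantees. On every demand sequence and at every horizon, it is exactly strategyproof in expectation, and each agent's expected utility is at least half of their stand-alone utility. On every periodic or stationary demand process, each agent's expected utility per round converges to their utility per round in the offline lexicographic maximin allocation. The mechanism is not told the period or the distribution, and demands may be correlated across agents and rounds. A variant guarantees the full stand-alone utility in every round, and converges to the lexicographic maximin allocation subject to that guarantee. Our convergence bound is only inverse polylogarithmic in the horizon, and we do not give an efficient implementation. We also prove that the guarantees of the first mechanism are incompatible with group strategyproofness.
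\end{abstract}

\section{Introduction}

Consider a group of agents who each own a fraction of a computing cluster. In every round each agent has a demand, and gains one unit of utility per unit of resource received, up to that demand. No money changes hands. We would like a sharing mechanism to be strategyproof (SP) and non-wasteful (NW), and to provide sharing incentives (SI), meaning that no agent would do better by keeping their own fraction. We would also like it to be fair over time, so that an agent who rarely needs the cluster is favored when they do need it.

Li, Plaxton, and Sinha~\cite{lps} show how to meet these goals offline, when all demands are reported before the first round. Their mechanism makes the total utilities lexicographically maximin fair (LMMF). It is group strategyproof (GSP), NW, and envy-free. It is also $\frac12$-SI, and they prove that maximin fairness permits no better factor. They present the offline model as a first step toward mechanisms that exploit predictable demand, such as periodic demand, and they ask for guarantees that degrade gracefully as predictions become unreliable.

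The difficulty is that predictions have to come from the agents' earlier reports. A mechanism that learns from these reports gives the agents a reason to distort them, and a mechanism that ignores them can be very unfair. For example, repeating an instance from~\cite{lps} yields a periodic instance with $n$ agents on which round-by-round max-min fairness gives one agent only $1/n$ of their LMMF utility, however long the horizon.

We prove that a mechanism can learn the offline LMMF allocation from the reports while remaining exactly SP. Our mechanism holds a lottery in each round, and utilities are expectations over these lotteries. Strategyproofness holds on all sequences, even for an agent who knows every future supply and every future report of the others. Regularity of the demands is needed only for the comparison with the offline optimum, where some such assumption is unavoidable.

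{\bf Related work.}
Freeman et al.~\cite{fzcl} show that static max-min fairness, which treats each round separately, is SP, SI, and NW. They show that dynamic max-min fairness, which equalizes cumulative utilities, is not SP. Their flexible lending mechanism is SP and $\frac12$-SI, and is asymptotically efficient for symmetric agents with i.i.d.\ demands. Fikioris et al.~\cite{fat} prove that an agent can gain a factor approaching $\sqrt2$, and never more than $3/2$, by manipulating dynamic max-min fairness. They allow a guaranteed minimum allocation in each round, as does the Karma mechanism of Vuppalapati et al.~\cite{karma}; we adopt the same parameter. Karma is not SP (see~\cite{zf}). Recently, Zahedi and Freeman~\cite{zf} introduced a different notion of fairness over time, credit fairness, and proved that no anonymous mechanism combines it with SP and Pareto efficiency. Their mechanism resists only myopic manipulation.

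For indivisible items and $0$-$1$ utilities, Aleksandrov et al.~\cite{aagw} show that favoring the agent with the fewest items is SP for two agents, but not in general. For cardinal values, Yin et al.~\cite{yaz} learn an allocation rule from strategic reports. They assume identically distributed agents and obtain approximate Bayesian incentive compatibility.

We use several known ideas. Drucker~\cite{drucker} showed that the near future of any bounded sequence resembles its recent past at most time scales. Our Lemma~\ref{lem:forecast} adapts this principle, in the form that Qiao and Valiant~\cite{qv} give for optimal values. Nissim et al.~\cite{nst} obtain exact truthfulness by mixing an insensitive mechanism with a strictly truthful one, and our last step is such a mixture. We also use Fujishige's description of lexicographically optimal bases~\cite{fuj}, entropic smoothing, and the familiar device of defining utility as a supremum over reports~\cite{rochet}.

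{\bf Significance of our work.}
Our main contribution is Theorem~\ref{thm:main}. To our knowledge, it gives the first exactly SP online mechanism, for an arbitrary number of agents, that attains the offline LMMF utilities asymptotically. This appears to be new even for i.i.d.\ all-or-nothing demands, where our mechanism can be made deterministic. The theorem keeps the optimal factor $\frac12$ for SI, and its error bound grows linearly with a measure of how much the demands drift. Theorem~\ref{thm:track} gives a guarantee with no assumption on the demands: the mechanism nearly matches the offline mechanism applied to consecutive windows, averaged over a fixed list of window lengths.

Our second contribution is the method that makes strategyproofness exact. Averaging over many time scales makes the total gain from lying a small fraction of the horizon. This is not enough for the mixing argument of~\cite{nst}, because a single small lie can pay off at every scale. We therefore compute a correction after each block of rounds. Without money, a correction can be paid only in rounds where the agent has demand, and such rounds may never come. However, an agent can profit at a long time scale only by having substantial demand at that scale, and this demand lets us pay the corrections for all much shorter scales. We divide the scales into $N$ bands and show that, whatever the future holds, at most two bands' worth of gain remains uncorrected. A strictly truthful lottery of probability $O(1/N)$ then outweighs it.

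Our third contribution, in Section~\ref{sec:imp}, is to show that the GSP property of the offline mechanism cannot be retained along with the other guarantees. Proofs are deferred to the appendix.

\section{Preliminaries}

We fix a set $A$ of $n\ge2$ agents with positive endowments $\alpha_a$ that sum to $1$, and we let $\alpha_0=\min_a\alpha_a$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $n$ and $\alpha_0$. For a vector $x$ and a set of indices $S$, we write $x(S)$ for the sum of the corresponding entries. We write $[T]=\{1,\dots,T\}$ and $y^+=\max(y,0)$.

An instance specifies a supply $\beta_t\in[0,1]$ and demands $d_t(a)\ge0$ for each round $t\ge1$. An allocation for round $t$ is a vector $x\ge0$ with $x(A)\le\beta_t$, and it gives agent $a$ utility $\min(x(a),d_t(a))$. It is \emph{frugal} if $x\le d_t$. A frugal allocation is NW if $x(A)=\min(\beta_t,d_t(A))$.

An \emph{online mechanism} maps the supplies and reports of rounds $1,\dots,t$ to a lottery over allocations for round $t$. The lottery is drawn after the reports are made, using fresh randomness. We let $u_T(a)$ denote the expected total utility of $a$ in rounds $1,\dots,T$ under truthful reporting.

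There are two settings in which a lottery requires no randomness. If a round is a time slot and a demand bounds instantaneous usage, each outcome can be run for the corresponding fraction of the slot. If demands and reports are restricted to $\{0,\beta_t\}$, utility is linear and the lottery can be replaced by its mean.

{\bf Game-theoretic desiderata.}
A mechanism is SP if, for every horizon $T$, every agent $a$, all supplies, all report sequences of the other agents, and all true demands of $a$, truthful reporting maximizes the expected utility of $a$ in the first $T$ rounds. Since the lotteries do not depend on earlier draws, $a$ then also gains nothing by adapting to those draws. A mechanism is GSP if no coalition can misreport so that some member gains and none loses.

For an interval $I$ of rounds, let $\sigma_I(a)=\sum_{t\in I}\min(d_t(a),\alpha_a\beta_t)$. A mechanism is $\rho$-SI if $u_T(a)\ge\rho\,\sigma_{[T]}(a)$ for all instances, $T$, and $a$. If $X_t$ denotes the allocation drawn in round $t$, the \emph{envy} of $a$ toward $j$ at horizon $T$ is
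\[
\E\sum_{t\le T}\min\Big(\frac{\alpha_a}{\alpha_j}X_t(j),\,d_t(a)\Big)-u_T(a).
\]

{\bf Lexicographic maximin utilities.}
Fix a parameter $\theta\in[0,1]$. For each round $t$ and agent $a$, let
\begin{gather*}
g_t(a)=\min(d_t(a),\theta\alpha_a\beta_t),\qquad m_t(a)=\beta_t-g_t(A-a),\\
e_t(a)=\min(d_t(a),m_t(a))-g_t(a).
\end{gather*}
We call $g_t(a)$ the \emph{floor} of $a$. The value $m_t(a)$, which does not depend on $d_t(a)$, is the most that $a$ can receive if all floors are met. The \emph{excess demand} $e_t(a)$ lies in $[0,1]$.

Let $P_t$ be the set of frugal NW allocations $x\ge g_t$ for round $t$. For an interval $I$, let $\ell_I$ be the vector in $\sum_{t\in I}P_t$ whose ratios $\ell_I(a)/\alpha_a$, sorted in increasing order, are lexicographically largest. For $\theta=0$, this is the utility vector of the offline mechanism of~\cite{lps} on the rounds in $I$. For $\theta=1$, it is the LMMF utility vector subject to SI holding in every round.

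The set $P_t$ is the base polytope $\{x: x(S)\le f_t(S)\text{ for all }S,\ x(A)=f_t(A)\}$ of the monotone submodular function
\[
f_t(S)=g_t(S)+\min\big(d_t(S)-g_t(S),\ \beta_t-g_t(A)\big).
\]
Hence $\sum_{t\in I}P_t$ is the base polytope of $f_I=\sum_{t\in I}f_t$~\cite{fujbook}. By Fujishige's theorem~\cite{fuj}, the vector $\ell_I$ is unique, it minimizes $\sum_a x(a)^2/\alpha_a$ over this polytope, and $\ell_I(S)=f_I(S)$ for every set $S$ of the form $\{a:\ell_I(a)/\alpha_a\le y\}$. Lemma~\ref{lem:lip} is a standard consequence.

\begin{lemma}\label{lem:lip}
For all intervals $I$ and $J$ and every agent $a$,
\[
\left|\frac{\ell_I(a)}{|I|}-\frac{\ell_J(a)}{|J|}\right|\le2\max_{S\subseteq A}\left|\frac{f_I(S)}{|I|}-\frac{f_J(S)}{|J|}\right|.
\]
\end{lemma}

We define the \emph{drift} of a possibly random instance at scale $w$ by
\[
\eta(w)=\sup_{|I|,|J|\ge w}\ \E\max_{S\subseteq A}\left|\frac{f_I(S)}{|I|}-\frac{f_J(S)}{|J|}\right|,
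\]
where $I$ and $J$ range over intervals. If the instance has period $k$, then $\eta(w)\le2k/w$. If the pairs $(\beta_t,d_t)$ are i.i.d., then $\eta(w)=O(w^{-1/2})$ by a variance bound. If they form any stationary process, then $\eta(w)\to0$, since by the ergodic theorem the averages of $f_t(S)$ converge in mean to a shift-invariant limit.

\section{An Asymptotically Egalitarian Online Mechanism}\label{sec:mech}

\begin{theorem}\label{thm:main}
For any fixed agents, endowments, and $\theta\in[0,1]$, there is a randomized online mechanism $\M$ with the following properties.
\begin{enumerate}
\item[(i)] It is SP and $\frac12$-SI. Every outcome is frugal and meets all floors, so it is also $\theta$-SI.
\item[(ii)] On every instance, the outcome in round $T\ge2$ is NW with probability $1-O(\log^{-1/26}T)$, and all envy at horizon $T$ is at most $O(T\log^{-1/26}T)$.
\item[(iii)] For every possibly random instance, every $T\ge2$, and every agent $a$,
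\[
\E\big|u_T(a)-\ell_{[T]}(a)\big|\le O\big(T\log^{-1/26}T\big)+2T\,\eta\big(\log^{1/13}T\big),
\]
where the expectation is over the instance. In particular, the left side is $o(T)$ for every periodic or stationary instance.
\end{enumerate}
\end{theorem}

We obtain $\M$ by running a mechanism $\M_\eps$ in successive epochs, with $\eps$ decreasing slowly. Fix $0<\eps\le\alpha_0/3$ and set
\begin{gather*}
\gamma=\frac{\eps^2}{\ln(1/\alpha_0)},\qquad C=\frac2{\gamma\alpha_0},\qquad N=\Big\lceil\frac{4nC}\eps\Big\rceil,\qquad q=\frac{2C}N,\qquad \lambda=\frac{1-2nq}N,\\
\delta=\frac1{N^2},\qquad b=2N^2,\qquad K=\lceil(3CbN)^2\rceil,\qquad L=b^{NK+1}.
\end{gather*}
Note that $C\ge\eps^{-2}$, $2nq\le\eps$, and $\delta\le\eps$. Mechanism $\M_\eps$ runs for $L$ rounds. All quantities in its description are computed from the reports.

{\bf Prices.}
For $p\in\mathbb R^A$, let $x_t(p)\in P_t$ be the allocation that gives each agent $a$
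\[
x_t(p,a)=\min\Big(d_t(a),\ \alpha_a\big(\theta\beta_t+\mu\exp(-p_a/\gamma)\big)\Big),
\]
where $\mu\ge0$ makes the total equal to $\min(\beta_t,d_t(A))$. Each term is continuous and nondecreasing in $\mu$, so such a $\mu$ exists and all choices give the same allocation. A higher price thus means a lower priority.

For an interval $I$, let $p^I$ be the price vector satisfying
\begin{equation}\label{eq:fix}
\sum_{t\in I}x_t(p^I,a)=\alpha_a\,p^I_a\,|I|\qquad\text{for all }a\in A,
\end{equation}
and let $v_I(a)$ denote the left side. Lemma~\ref{lem:window} shows that $p^I$ exists and is unique, and that $v_I$ is close to $\ell_I$.

{\bf Windows and forecasts.}
For $0\le h\le NK$, partition $[L]$ into consecutive \emph{windows of level $h$}, each of length $b^{h+1}$. The windows form a $b$-ary tree. If $I$ is not the root or a first child, its \emph{predecessor} $I^-$ is the sibling immediately before it, and $I$ is the \emph{successor} of $I^-$. For $h<NK$ and a round $t$ in a level-$h$ window $I$, the \emph{forecast} $r^h_t$ is $p^{I^-}$, or the zero vector if $I$ has no predecessor.

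For $i\in[N]$, \emph{band $i$} consists of the levels $(i-1)K,\dots,iK-1$, and a \emph{block} of band $i$ is a window of level $iK$. For such a block $B$, we use $\sum_{(h,t)\in B}$ to denote a sum over all levels $h$ in band $i$ and all rounds $t$ in $B$.

{\bf Credits.}
Fix an agent $a$, the supplies, and the reports of the other agents, and let $z=(z_t)$ denote the reports of $a$. Let $x^h_t(z)$ denote $x_t(r^h_t,a)$. For each block $B$, define
\[
U_B(z)=\frac1K\sum_{(h,t)\in B}x^h_t(z),\qquad \overline U_B(z)=\frac1K\sum_Iv_I(a),
\]
where $I$ ranges over the windows in $B$ whose level is in the band of $B$. The first quantity uses forecasts, and the second uses hindsight. Let
\[
V_B(z)=\sup_{w\ge0}\Big[\overline U_B(w)-\frac1K\sum_{(h,t)\in B}\big(x^h_t(w)-z_t\big)^+\Big],
\]
where $w$ ranges over the possible reports of $a$ in $B$. Informally, $V_B(z)$ is the best payoff available to an agent with demands $z$ if the forecast error $\overline U_B-U_B$ could be settled in cash. The \emph{credit} of $a$ for $B$ is
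\[
c_B=V_B(z)-U_B(z)+\delta|B|.
\]
It depends only on the rounds in $B$.

A credit is paid during the successors of the windows that contain $B$. Let $\kappa(B,t)=1/(K|I|)$ if there is a window $I$ with $t\in I$ and $B\subseteq I^-$, and let $\kappa(B,t)=0$ otherwise. There is at most one such $I$, since its parent is the smallest window containing both $B$ and $t$. The fraction of the credit paid by the end of round $t$ is
\[
\pi_B(t)=\min\Big(1,\ \sum_{s\le t}\kappa(B,s)\,e_s(a)\Big).
\]
Each agent has their own values $c_B$ and $\pi_B(t)$.

{\bf The lottery.}
In round $t$, mechanism $\M_\eps$ draws one of the following outcomes.
\begin{enumerate}
\item For each level $h<NK$, with probability $\lambda/K$, the allocation is $x_t(r^h_t)$.
\item For each agent $a$, with probability $q$, everyone receives their floor and $a$ receives $e_t(a)$ in addition.
\item For each agent $a$ and each block $B$ with $\kappa(B,t)>0$, with probability $\lambda c_B\kappa(B,t)$, everyone receives their floor and $a$ receives in addition
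\[
\min\Big(e_t(a),\ \frac{1-\pi_B(t-1)}{\kappa(B,t)}\Big).
\]
\item With the remaining probability, everyone receives their floor.
\end{enumerate}
Lemma~\ref{lem:credit} shows that these probabilities are valid. The mechanism is online because $\kappa(B,t)>0$ only if $B$ ends before round $t$.

\subsection{Technical Properties of Mechanism $\M_\eps$}

Lemma~\ref{lem:round} collects the facts that we need about a single round.

\begin{lemma}\label{lem:round}
Let $t$ be a round, $a$ an agent, and $p$ and $p'$ price vectors.
\begin{enumerate}
\item[(a)] If $p'_j-p_j\ge p'_k-p_k$ for all $j\in S$ and $k\notin S$, then $x_t(p',S)\le x_t(p,S)$.
\item[(b)] $|x_t(p,a)-x_t(p',a)|\le(2/\gamma)\,e_t(a)\,\|p-p'\|_\infty$.
\item[(c)] There is an \emph{offer} $o_t(p,a)\le m_t(a)$, independent of $d_t(a)$, such that $x_t(p,a)=\min(d_t(a),o_t(p,a))$. Raising $d_t(a)$ does not decrease $x_t(p,A)$, and does not increase $x_t(p,j)$ for any $j\ne a$.
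\item[(d)] If $p\ge0$, then $x_t(p,a)\ge\exp(-p_a/\gamma)\min(d_t(a),\alpha_a\beta_t)$.
\end{enumerate}
\end{lemma}

Lemma~\ref{lem:window} shows that the prices $p^I$ give a smoothed version of the offline mechanism.

\begin{lemma}\label{lem:window}
For every interval $I$, equation~\eqref{eq:fix} has a unique solution, and this solution is nonnegative. The allocations $x_t(p^I)$ for $t\in I$ create no positive envy over $I$. For every agent $a$, we have $|v_I(a)-\ell_I(a)|\le\eps|I|$ and $v_I(a)\ge\sigma_I(a)/(2-\alpha_a)$.
\end{lemma}

Lemma~\ref{lem:statics} shows that a higher report can only lower an agent's later offers, and bounds the size of the effect.

\begin{lemma}\label{lem:statics}
Suppose that $a$ raises their report in one round of $I$ by $\Delta>0$, changing $p^I$ from $p$ to $p'$. Then $v_I(a)$ does not decrease. Moreover, for every round $t\notin I$,
\[
o_t(p',a)\le o_t(p,a)\qquad\text{and}\qquad x_t(p,a)-x_t(p',a)\le C\Delta\,e_t(a)/|I|.
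\]
\end{lemma}

For a window $I$ with a predecessor, let $\err(I)=(2/\gamma)\,|I|\,\|p^I-p^{I^-}\|_\infty$. For other windows, let $\err(I)=0$. Let $I(h,t)$ be the level-$h$ window that contains round $t$. Lemma~\ref{lem:forecast} shows that the forecasts are accurate on average, whatever the reports.

\begin{lemma}\label{lem:forecast}
For every window $J$ and every band, the sum of $\err(I)$ over the windows $I\subsetneq J$ with level in that band is at most $3C\sqrt K\,|J|$. For every block $B$ and agent $a$,
\[
|U_B-\overline U_B|\le\frac1K\sum_{(h,t)\in B}\big|x_t(r^h_t,a)-x_t(p^{I(h,t)},a)\big|\le\delta|B|.
\]
\end{lemma}

Lemma~\ref{lem:credit} shows that credits are small, and that a fully paid credit repairs the incentives within its block.

\begin{lemma}\label{lem:credit}
Fix an agent $a$ and a block $B$.
\begin{enumerate}
\item[(a)] We have $0\le c_B\le2\delta|B|$. In each round, the outcomes of type~3 for $a$ have total probability at most $q$.
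\item[(b)] Let $z'$ be obtained from $z$ by raising the report in one round $s\in B$. Let $\xi_B$ be the average of $x^h_s(z')-x^h_s(z)$ over the levels $h$ in the band of $B$. Then
\[
U_B(z')-U_B(z)\le\xi_B\qquad\text{and}\qquad0\le V_B(z')-V_B(z)\le\xi_B.
\]
\end{enumerate}
\end{lemma}

\subsection{Game-Theoretic Properties of the Allocations}

Theorem~\ref{thm:track} compares $\M_\eps$ with an offline procedure that picks a level uniformly at random and computes an LMMF allocation for each window of that level.

\begin{theorem}\label{thm:track}
On every instance, each outcome of $\M_\eps$ is frugal and meets all floors, and the outcome in each round is NW with probability at least $1-\eps$. All envy at horizon $L$ is at most $3\eps L/\alpha_0$. For every agent $a$,
\[
\Big|u_L(a)-\frac1{NK}\sum_{h<NK}\ \sum_{I\text{ of level }h}\ell_I(a)\Big|\le3\eps L.
\]
\end{theorem}

An additive error is too weak to protect an agent whose total demand is small. To prove Theorem~\ref{thm:si}, we charge the forecast errors to the agent's own demand.

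\begin{theorem}\label{thm:si}
Mechanism $\M_\eps$ is $\frac12$-SI at every horizon $T\le L$.
\end{theorem}

\subsection{Game-Theoretic Properties of the Mechanism}

Fix an agent $a$, the supplies, and the other reports. Let $Y_t(z)$ be the expected allocation to $a$ in round $t$ when $a$ reports $z$, and let $Y(z)=\sum_{t\le L}Y_t(z)$. Lemma~\ref{lem:key} is the main step of the paper. Its first inequality rules out gains from under-reporting, and its second rules out gains from over-reporting.

\begin{lemma}\label{lem:key}
If $z'$ is obtained from $z$ by raising the report in one round $s$, then
\[
0\le Y(z')-Y(z)\le Y_s(z')-Y_s(z).
\]
\end{lemma}

\begin{theorem}\label{thm:sp}
Mechanism $\M_\eps$ is SP at every horizon $T\le L$.
\end{theorem}

We derive Theorem~\ref{thm:main} from Theorems~\ref{thm:track}, \ref{thm:si}, and~\ref{thm:sp} and Lemma~\ref{lem:lip}.

\section{Impossibility Results}\label{sec:imp}

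In this section $\theta=0$ and the endowments are equal. A mechanism is \emph{asymptotically LMMF} if $u_T(a)=\ell_{[T]}(a)+o(T)$ for every periodic instance and every agent $a$. It is \emph{asymptotically NW} if $\sum_{t\le T}\min(\beta_t,d_t(A))-u_T(A)=o(T)$ uniformly over all instances. Mechanism $\M$ has both properties.

The factor $\frac12$ in Theorem~\ref{thm:main} cannot be replaced by a larger constant independent of $n$. Indeed, Li et al.~\cite[Section~4]{lps} give a two-round instance in which some agent's LMMF utility is a $\frac12(1+\frac1n)$ fraction of their stand-alone utility, and this instance can be repeated periodically.

Lemma~\ref{lem:drift}, a variant of the introductory example in~\cite{lps}, shows that the drift term cannot be dropped, even if incentives are ignored.

\begin{lemma}\label{lem:drift}
For every online mechanism and every multiple $T$ of $n$, there are an instance and an agent $a$ with $\ell_{[T]}(a)=T/n$ and $u_T(a)\le T/n^2$.
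\end{lemma}

The offline mechanism is GSP, $\frac12$-SI, NW, and LMMF. Theorem~\ref{thm:gsp} shows that no online mechanism has even the asymptotic form of these properties.

\begin{theorem}\label{thm:gsp}
For three agents with equal endowments and any $\rho>0$, no online mechanism, deterministic or randomized, is GSP, $\rho$-SI, asymptotically NW, and asymptotically LMMF.
\end{theorem}

\section{Concluding Remarks}

For periodic and stationary demands, we have shown that a randomized online mechanism can attain the offline egalitarian utilities in the long run, while being exactly SP and $\frac12$-SI on all inputs. This is an existence result. The parameters are far too large for practical use, and we know no efficient way to evaluate $V_B$.

Three questions seem natural. First, can the error on i.i.d.\ instances be reduced to $T^{1-\Omega(1)}$, preferably by an efficient mechanism? Second, can the mechanism be made exactly NW? One agent's credit would then be paid at the expense of others, which affects their incentives. Third, can lotteries and time-sharing be avoided for general fractional demands? Replacing a lottery by its mean need not preserve SP in that case.

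\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:lip}}

Write $f=f_I$, $\ell=\ell_I$, and $y_j=\ell(j)/\alpha_j$. We claim that
\[
y_a=\min_{S\ni a}\ \max_{S'\subseteq S-a}\frac{f(S)-f(S')}{\alpha(S\setminus S')}.
\]
For $S=\{j:y_j\le y_a\}$ and any $S'\subseteq S-a$, we have $f(S)-f(S')\le\ell(S\setminus S')\le y_a\,\alpha(S\setminus S')$. Conversely, let $D=\{j:y_j<y_a\}$, so that $f(D)=\ell(D)$. For any $S\ni a$, submodularity gives
\[
f(S)-f(S\cap D)\ge f(S\cup D)-f(D)\ge\ell(S\setminus D)\ge y_a\,\alpha(S\setminus D).
\]
This proves the claim. Apply it to both $I$ and $J$, divide by their lengths, and use $\alpha_a\le\alpha(S\setminus S')$. \qed

\subsection{Proof of Lemma~\ref{lem:round}}

We omit the subscript $t$. Let $y=x(p)-g$ and $y'=x(p')-g$. Then $y(j)=\min(d(j)-g(j),s_j)$, where $s_j=\mu\alpha_j\exp(-p_j/\gamma)$. Define $s'_j$ in the same way for $p'$. We have $y(A)=y'(A)$. If this total is zero, then (a) and (b) are trivial. Otherwise all $s_j$ and $s'_j$ are positive.

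(a) The ratio $s'_j/s_j$ is no larger for $j\in S$ than for $j\notin S$. Hence either all ratios in $S$ are at most $1$, or all ratios outside $S$ exceed $1$. In the first case $y'(S)\le y(S)$. In the second case $y'(A\setminus S)\ge y(A\setminus S)$, which is equivalent.

(b) By symmetry, assume that $y'(a)<y(a)$. Then $y'(j)>y(j)$ for some $j$, so $s'_j>s_j$. With $D=2\|p-p'\|_\infty/\gamma$, it follows that $s'_a\ge\exp(-D)s_a$. Thus $y'(a)\ge\exp(-D)y(a)$, and $y(a)-y'(a)\le Dy(a)\le De(a)$.

(c) Let $o$ be the amount that $a$ receives when $d(a)=\infty$, and let $\mu^*$ be the corresponding multiplier. The others receive at least their floors, so $o\le m(a)$. If $d(a)\ge o$, then $\mu^*$ is still valid and $a$ receives $o$. If $d(a)<o$, then the total at $\mu^*$ is at most $\min(\beta,d(A))$, so some $\mu\ge\mu^*$ is valid and $a$ receives $d(a)$.

Now raise $d(a)$. The total $\min(\beta,d(A))$ does not decrease. If initially $d(A)\le\beta$, the others already receive their full demands and cannot gain. Otherwise the new total at the old multiplier is at least $\beta$, so some multiplier no larger than the old one is valid, and again the others do not gain.

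(d) We may assume that $x(p,a)<d(a)$. Then $\beta=x(p,A)\le\theta\beta+\mu$, since $p\ge0$. Hence $x(p,a)\ge\alpha_a\exp(-p_a/\gamma)(\theta\beta+\mu)\ge\alpha_a\exp(-p_a/\gamma)\beta$. \qed

\subsection{Proof of Lemma~\ref{lem:window}}

For $x\in P_t$ and $y=x-g_t$, let
\[
H_t(x)=\sum_{j:\,y(j)>0}y(j)\ln\frac{y(j)}{\alpha_j\,y(A)}.
\]
The total $y(A)\le1$ is constant on $P_t$, and $H_t$ is $y(A)$ times a relative entropy with respect to $\alpha$. Thus $H_t$ is strictly convex on $P_t$, and $0\le\gamma H_t\le\gamma\ln(1/\alpha_0)=\eps^2$.

Claim 1: $x_t(p)$ is the unique minimizer of $p\cdot x+\gamma H_t(x)$ over $P_t$.

This is trivial if $y(A)=0$. Otherwise, consider the agents with $d_t(j)>g_t(j)$; all other coordinates are fixed. At $x_t(p)$, the partial derivative in coordinate $j$ is $p_j+\gamma\ln(y(j)/\alpha_j)$, up to a common constant. This equals $\gamma\ln\mu$ if $x_t(p,j)<d_t(j)$, and is at most $\gamma\ln\mu$ otherwise. These are the optimality conditions, so the claim holds.

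Let $\varphi_t(p)$ be the minimum value in Claim~1. The function $\varphi_t$ is concave, and since the minimizer is unique, it is differentiable with gradient $x_t(p)$. Define
\[
G_I(p)=\frac1{|I|}\sum_{t\in I}\varphi_t(p)-\frac12\sum_j\alpha_jp_j^2.
\]
Equation~\eqref{eq:fix} says that the gradient of this strongly concave function vanishes. Hence $p^I$ exists, is unique, and maximizes $G_I$. It is nonnegative by~\eqref{eq:fix}. Strong concavity also gives
\begin{equation}\label{eq:strong}
G_I(p^I)-G_I(p)\ge\frac{\alpha_0}2\|p-p^I\|_\infty^2\qquad\text{for all }p.
\end{equation}

Now write $p=p^I$, $v=v_I/|I|$, and $\ell=\ell_I/|I|$, so that $p_j=v(j)/\alpha_j$. Since $\ell$ is an average of points of the sets $P_t$, Claim~1 gives $\sum_j(v(j)/\alpha_j)(v(j)-\ell(j))\le\eps^2$. The minimum-norm property of $\ell_I$ gives $\sum_j(\ell(j)/\alpha_j)(v(j)-\ell(j))\ge0$. Subtracting yields $\sum_j(v(j)-\ell(j))^2/\alpha_j\le\eps^2$, so $|v(a)-\ell(a)|\le\eps$.

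Finally, let $R$ be the set of rounds $t\in I$ with $x_t(p,a)<d_t(a)$, and consider an agent $j\ne a$.

Case 1: $p_j<p_a$. By~\eqref{eq:fix}, we have $v_I(j)/\alpha_j<v_I(a)/\alpha_a$.

Case 2: $p_j\ge p_a$. By the definition of $x_t$, we have $x_t(p,j)/\alpha_j\le x_t(p,a)/\alpha_a$ for all $t\in R$. In the other rounds, the demand of $a$ is met.

In both cases $a$ does not envy $j$, and $j$ receives at most $(\alpha_j/\alpha_a)v_I(a)$ during $R$. Let $v_R$ be the amount that $a$ receives during $R$. The whole supply is allocated in each round of $R$, so $\alpha_a\beta(R)\le\alpha_av_R+(1-\alpha_a)v_I(a)$. Therefore
\[
\sigma_I(a)\le\alpha_a\beta(R)+v_I(a)-v_R\le(2-\alpha_a)v_I(a),
\]
as required. \qed

\subsection{Proof of Lemma~\ref{lem:statics}}

Let $\phi=p'-p$. Let $\omega$ be the change in $\sum_{t\in I}x_t(p')$ caused by the higher report, with prices held at $p'$. By Lemma~\ref{lem:round}(c), we have $0\le\omega(a)\le\Delta$, $\omega(j)\le0$ for $j\ne a$, and $\omega(A)\ge0$. Thus $|\omega(S)|\le\Delta$ for all $S$. Subtracting the two instances of~\eqref{eq:fix} gives
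\[
|I|\sum_{j\in S}\alpha_j\phi_j=\omega(S)+\sum_{t\in I}\big(x_t(p',S)-x_t(p,S)\big),
\]
where the last sum uses the original reports.

For $S=A$ the last sum is zero, so $\sum_j\alpha_j\phi_j\ge0$. The lemma is trivial if $\phi=0$, so we may assume that $\max_j\phi_j>0$. Let $S$ be the set on which $\phi$ is largest. By Lemma~\ref{lem:round}(a), the last sum is at most zero. Hence $\omega(S)>0$, which forces $a\in S$, and $\phi_a\le\Delta/(\alpha_0|I|)$. Next let $S$ be the set on which $\phi$ is smallest. By Lemma~\ref{lem:round}(a) applied to $A\setminus S$, the last sum is at least zero. Hence $\min_j\phi_j\ge-\Delta/(\alpha_0|I|)$.

Since $\phi_a>0$, the value $v_I(a)$ increases. Since $\phi$ is largest at $a$, Lemma~\ref{lem:round}(a), with $S=\{a\}$ and $d_t(a)=m_t(a)$, gives $o_t(p',a)\le o_t(p,a)$. The last inequality follows from Lemma~\ref{lem:round}(b) and $\|\phi\|_\infty\le\Delta/(\alpha_0|I|)$. \qed

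\subsection{Proof of Lemma~\ref{lem:forecast}}

Let $\Phi(I)=G_I(p^I)$. Then $\Phi(I)\ge G_I(0)\ge0$. With $v=v_I/|I|$, equation~\eqref{eq:fix} and $v(A)\le1$ give
\[
\Phi(I)\le\frac12\sum_j\frac{v(j)^2}{\alpha_j}+\eps^2\le\frac1{\alpha_0}.
\]
For a window $Q$ of positive level, $|Q|G_Q$ is the sum of $|I|G_I$ over its children $I$. By~\eqref{eq:strong},
\[
\sum_{I\text{ child of }Q}|I|\Phi(I)-|Q|\Phi(Q)\ge\frac{\alpha_0}2\sum_{I\text{ child of }Q}|I|\,\|p^I-p^Q\|_\infty^2.
\]
Sum this over all windows $Q\subseteq J$ of positive level. The left side telescopes to at most $|J|/\alpha_0$. Thus, writing $Q(I)$ for the parent of $I$,
\[
\sum_{I\subsetneq J}|I|\,\|p^I-p^{Q(I)}\|_\infty^2\le\frac{2|J|}{\alpha_0^2}.
\]
We have $\|p^I-p^{I^-}\|_\infty^2\le2\|p^I-p^{Q(I)}\|_\infty^2+2\|p^{I^-}-p^{Q(I)}\|_\infty^2$, and each window has at most one successor. Hence the sum of $|I|\,\|p^I-p^{I^-}\|_\infty^2$ over the windows $I\subsetneq J$ with a predecessor is at most $8|J|/\alpha_0^2$. The windows inside $J$ with level in a given band have total length at most $K|J|$. By the Cauchy--Schwarz inequality, their errors sum to at most
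\[
\frac2\gamma\sqrt{K|J|}\,\frac{\sqrt{8|J|}}{\alpha_0}\le3C\sqrt K\,|J|.
\]

In the second statement, the first inequality is the triangle inequality. By Lemma~\ref{lem:round}(b), a window $I$ with a predecessor contributes at most $\err(I)/K$ to the middle expression. A first child contributes at most $|I|/K$, and first children cover a $1/b$ fraction of $B$ at each level. The total is at most $(3C/\sqrt K+1/b)|B|\le2|B|/b=\delta|B|$. \qed

\subsection{Proof of Lemma~\ref{lem:credit}}

Let $o^h_t(z)=o_t(r^h_t,a)$, so that $x^h_t(z)=\min(z_t,o^h_t(z))$. This offer depends on $z$ only through the rounds before $t$. By Lemma~\ref{lem:statics}, $o^h_t$ is nonincreasing and $\overline U_B$ is nondecreasing in each coordinate. Define
\[
W(w,z)=\frac1K\sum_{(h,t)\in B}\min\big(z_t,o^h_t(w)\big).
\]
Then $W(z,z)=U_B(z)$, and $W(w,z)\le U_B(z)$ whenever $w\ge z$.

Claim 1: $V_B(z)=\sup_{w\ge z}\big[\overline U_B(w)-U_B(w)+W(w,z)\big]$.

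In the definition of $V_B(z)$, replace $w$ by the coordinatewise maximum of $w$ and $z$. The term $\overline U_B(w)$ does not decrease. A term $(\min(w_t,o^h_t(w))-z_t)^+$ stays zero if $w_t\le z_t$. Otherwise $w_t$ is unchanged and the offer does not rise, so the term does not increase. We may therefore restrict the supremum to $w\ge z$. For such $w$, we have $(x^h_t(w)-z_t)^+=x^h_t(w)-\min(z_t,o^h_t(w))$, and the claim follows.

(a) Lemma~\ref{lem:forecast} holds for every report sequence $w$. Thus Claim~1 gives $V_B(z)\le U_B(z)+\delta|B|$, and the choice $w=z$ gives $V_B(z)\ge U_B(z)-\delta|B|$. Hence $0\le c_B\le2\delta|B|$.

Fix a round $t$. For each of the $NK$ levels $h<NK$, let $I=I(h,t)$. If $I^-$ exists, the blocks inside it have total length at most $N|I|$. The outcomes of type~3 for $a$ therefore have total probability at most
\[
NK\cdot\lambda\cdot\frac{2\delta N}K\le2\delta N=\frac2N\le q.
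\]
In particular, types 1, 2, and 3 have total probability at most $(1-2nq)+nq+nq=1$.

(b) Raising $z_s$ leaves the terms of $U_B$ before round $s$ unchanged, increases the round-$s$ terms by $\xi_B$ in total, and does not increase the later terms. This proves the first inequality. The definition of $V_B$ shows directly that it is nondecreasing in $z$.

For the last inequality, let $w\ge z'$. The function $o\mapsto\min(z'_s,o)-\min(z_s,o)$ is nondecreasing, and $o^h_s(w)\le o^h_s(z)=o^h_s(z')$. Hence $W(w,z')-W(w,z)\le\xi_B$. Since also $w\ge z$, Claim~1 gives $V_B(z')\le V_B(z)+\xi_B$. \qed

\subsection{Proof of Theorem~\ref{thm:track}}

Every outcome is frugal and meets the floors by construction. Outcomes of type~1 are NW, and they have total probability $1-2nq\ge1-\eps$.

Since utility in a round lies in $[0,1]$, the value $u_L(a)$ is within $\eps L$ of $\frac1N\sum_BU_B$, where the sum is over all blocks of all bands. By Lemma~\ref{lem:forecast}, this is within $\delta L\le\eps L$ of $\frac1N\sum_B\overline U_B$. By Lemma~\ref{lem:window}, replacing each $v_I(a)$ by $\ell_I(a)$ changes the latter by at most $\eps L$. This proves the displayed bound.

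A frugal allocation $x$ in round $t$ contributes $\min((\alpha_a/\alpha_j)x(j),d_t(a))-x(a)$ to the envy of $a$ toward $j$. This expression is at most $1/\alpha_0$, and it is $(1/\alpha_0)$-Lipschitz in each of $x(a)$ and $x(j)$. Its sum over a window $I$, evaluated at the allocations $x_t(p^I)$, is at most zero by Lemma~\ref{lem:window}. By Lemma~\ref{lem:forecast}, outcomes of type~1 thus contribute at most $2\delta L/\alpha_0$. The other outcomes contribute at most $\eps L/\alpha_0$. \qed

\subsection{Proof of Theorem~\ref{thm:si}}

Setting the demands of $a$ after round $T$ to zero does not affect the first $T$ rounds, so we may assume that $T=L$. Let $Z(I)=\sum_{t\in I}\min(d_t(a),m_t(a))$, and note that $v_I(a)\le Z(I)$. Let $\rho=\frac12+\frac{\alpha_0}4$. Then $\rho\le1/(2-\alpha_a)$ and $\rho\le\frac58<\exp(-\frac14)$.

Claim 1: For every block $B$, we have $U_B\ge\rho\,\sigma_B(a)-qZ(B)$.

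Call a window $J\subseteq B$ \emph{heavy} if $Z(J)>|J|/(2Cb)$. Let $I\subseteq B$ be a window whose level $h$ is in the band of $B$. We bound $\sum_{t\in I}x_t(r^h_t,a)$ from below.

Case 1: $I$ has no predecessor, or $Z(I^-)\le|I|/(2C)$. The forecast is nonnegative, and by~\eqref{eq:fix} its coordinate $a$ is at most $1/(2C\alpha_0)=\gamma/4$. By Lemma~\ref{lem:round}(d), the sum is at least $\rho\,\sigma_I(a)$.

Case 2: $Z(I^-)>|I|/(2C)$. Then the parent of $I$ is heavy. By Lemmas~\ref{lem:round}(b) and~\ref{lem:window}, the sum is at least $v_I(a)-\err(I)\ge\rho\,\sigma_I(a)-\err(I)$.

The maximal heavy windows are disjoint, so their total length is at most $2CbZ(B)$. Every window in Case~2 lies strictly inside one of them. Applying Lemma~\ref{lem:forecast} to each gives
\[
U_B\ge\rho\,\sigma_B(a)-\frac{3C\sqrt K\cdot2CbZ(B)}K\ge\rho\,\sigma_B(a)-qZ(B),
\]
since $\sqrt K\ge3CbN$. This proves the claim.

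The outcomes of type~2 for $a$ provide expected utility $qZ([L])$. The blocks of each band partition $[L]$, and $1-\eps\le\lambda N\le1$. Therefore
\[
u_L(a)\ge\lambda\sum_BU_B+qZ([L])\ge(1-\eps)\rho\,\sigma_{[L]}(a).
\]
Finally, $(1-\eps)\rho\ge\frac12(1-\frac{\alpha_0}3)(1+\frac{\alpha_0}2)\ge\frac12$. \qed

\subsection{Proof of Lemma~\ref{lem:key}}

In round $t$, the outcome of type~3 for $a$ and $B$ adds $\lambda c_B(\pi_B(t)-\pi_B(t-1))$ to the expected allocation of $a$, beyond the floor. Agent $a$ receives exactly their floor in the outcome of type~4 and in all outcomes of types~2 and~3 for other agents. Writing $\pi_B=\pi_B(L)$, we obtain
\begin{equation}\label{eq:Y}
Y(z)=\lambda\sum_B\big(U_B+c_B\pi_B\big)+q\sum_t\min(z_t,m_t(a))+(2n-1)q\sum_tg_t(a).
\end{equation}
In particular, the credits of other agents play no role.

By Lemma~\ref{lem:round}(c), replacing a report $z_t>m_t(a)$ by $m_t(a)$ changes no allocation $x_t(p)$, and hence no price $p^I$. It also leaves the floor, the excess demand, and the credits of $a$ unchanged. We may therefore assume that $z_s<z'_s\le m_s(a)$. Let $\Delta=z'_s-z_s$. Below, a prime denotes a value under $z'$. We consider the contribution of each block $B$ to~\eqref{eq:Y}.

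Case 1: $s\notin B$. Then $U_B$ and $c_B\ge0$ are unchanged. In the sum defining $\pi_B$, only the term for round $s$ can change, and it does not decrease. Since $y\mapsto\min(1,y)$ is nondecreasing and concave,
\[
0\le\pi'_B-\pi_B\le\pi'_B(s)-\pi_B(s).
\]
Also, $\pi_B(s-1)$ is unchanged. So the contribution of $B$ to $Y(z')-Y(z)$ is nonnegative, and is at most its contribution to $Y_s(z')-Y_s(z)$.

Case 2: $s\in B$. Then $\kappa(B,s)=0$, so $\pi_B$ is unchanged. By the definition of $c_B$, the contribution of $B$ to $Y(z')-Y(z)$ is
\begin{equation}\label{eq:convex}
\lambda\big[(1-\pi_B)(U'_B-U_B)+\pi_B(V'_B-V_B)\big].
\end{equation}
By Lemma~\ref{lem:credit}(b), this is at most $\lambda\xi_B$, which is the contribution of $B$ to $Y_s(z')-Y_s(z)$.

The last two sums in~\eqref{eq:Y} contribute equally to $Y(z')-Y(z)$ and to $Y_s(z')-Y_s(z)$. This proves the second inequality of the lemma.

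Those two sums contribute at least $q\Delta$. To prove the first inequality, it thus suffices to show that the terms~\eqref{eq:convex} total at least $-q\Delta$. Let $B_i$ be the block of band $i$ that contains $s$. For $h<NK$, let $S_h$ be the successor of $I(h,s)$, or the empty set if there is none. Define
\[
D_i=\sum_{h\text{ in band }i}\frac1{Kb^{h+1}}\sum_{t\in S_h}e_t(a).
\]
Then $0\le D_i\le1$, and $D_i$ is the same under $z$ and $z'$.

Claim 1: $U'_{B_i}-U_{B_i}\ge-C\Delta D_i$.

At level $h$, the allocation in round $s$ does not decrease, and the forecast changes only during $S_h$. By Lemma~\ref{lem:statics}, the loss in a round $t\in S_h$ is at most $C\Delta e_t(a)/b^{h+1}$. Averaging over the band proves the claim.

Claim 2: $\pi_{B_i}=\min(1,\sum_{k>i}D_k)$.

The windows containing $B_i$ are the windows $I(h,s)$ with $h\ge iK$. Hence $\kappa(B_i,t)=1/(Kb^{h+1})$ if $t\in S_h$ for some $h$ with $iK\le h<NK$, and $\kappa(B_i,t)=0$ otherwise. The claim follows.

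Let $i^*$ be the least $i$ with $\pi_{B_i}<1$; it exists because $\pi_{B_N}=0$. By Claim~2,
\[
\sum_{i=1}^N(1-\pi_{B_i})D_i\le D_{i^*}+\sum_{k>i^*}D_k\le2.
\]
By Claim~1 and $V'_B\ge V_B$, the terms~\eqref{eq:convex} total at least $-2\lambda C\Delta\ge-2C\Delta/N=-q\Delta$. \qed

\subsection{Proof of Theorem~\ref{thm:sp}}

We may assume that $T=L$, by setting the true demands of $a$ after round $T$ to zero.

Fix the reports before a round $s$. The amount that $a$ receives in round $s$ is distributed as $\min(z_s,O)$, where the distribution of $O$ does not depend on $z_s$. Indeed, $O=o_s(r^h_s,a)$ in an outcome of type~1, and $O=m_s(a)$ in the outcome of type~2 for $a$. In the outcome of type~3 for $a$ and $B$,
\[
O=\min\Big(m_s(a),\ \theta\alpha_a\beta_s+\frac{1-\pi_B(s-1)}{\kappa(B,s)}\Big).
\]
The probabilities of these outcomes are determined before round $s$. With the remaining probability, $O=\theta\alpha_a\beta_s$.

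Let $z$ be an untruthful report sequence, and let $s$ be the last round with $z_s\ne d_s(a)$. Let $\hat z$ be obtained by replacing $z_s$ with $d_s(a)$. The two sequences give the same allocations and utilities before round $s$. After round $s$, utility equals allocation under both.

Case 1: $z_s<d_s(a)$. Utility also equals allocation in round $s$ under both sequences. So switching to $\hat z$ changes the expected utility by $Y(\hat z)-Y(z)$, which is nonnegative by Lemma~\ref{lem:key}.

Case 2: $z_s>d_s(a)$. The expected utility in round $s$ is $\E\min(d_s(a),O)$ under both sequences. The second inequality of Lemma~\ref{lem:key} gives $\sum_{t>s}Y_t(z)\le\sum_{t>s}Y_t(\hat z)$.

Thus $\hat z$ is at least as good as $z$. Repeating this step at most $L$ times yields the truthful sequence. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Let $k_0=\lceil3/\alpha_0\rceil$. For an integer $k\ge k_0$, let $L_k$ be the number of rounds of $\M_{1/k}$. For $\eps=1/k$ we have $C=O(k^2)$, $N=O(k^3)$, $k^6\le b=O(k^6)$, and $K=O(k^{22})$. Hence $L_k\to\infty$ and $\ln L_k=O(k^{25}\ln k)=O(k^{26})$.

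Mechanism $\M$ runs in epochs. An epoch that begins after $\tau$ rounds runs a fresh copy of $\M_{1/k}$, where $k\ge k_0$ is the largest integer with $L_k\le\sqrt\tau$, or $k=k_0$ if there is none. The schedule is fixed in advance, and reports in one epoch have no effect on any other. Part~(i) follows by summing Theorems~\ref{thm:si} and~\ref{thm:sp} over the epochs, and from Theorem~\ref{thm:track}.

For parts~(ii) and~(iii), we may assume that $T$ is large. The epoch containing round $T$ begins after $T-O(\sqrt T)$ rounds, so it has $k=\Omega(\log^{1/26}T)$. This gives the bound on the probability of waste.

Call an epoch \emph{good} if it begins after at least $\sqrt T$ rounds and ends by round $T$. All but $O(\sqrt T)$ of the first $T$ rounds lie in good epochs. Each good epoch has $k=\Omega(\log^{1/26}T)$, so Theorem~\ref{thm:track} gives the bound on envy.

Every window $I$ of a good epoch has length at least $k^6\ge\log^{1/13}T$. By Lemma~\ref{lem:lip},
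\[
\E\Big|\ell_I(a)-\frac{|I|}T\ell_{[T]}(a)\Big|\le2|I|\,\eta\big(\log^{1/13}T\big).
\]
Substitute this into Theorem~\ref{thm:track} and sum over the good epochs. The remaining rounds contribute $O(\sqrt T)$, and part~(iii) follows. \qed

\subsection{Proof of Lemma~\ref{lem:drift}}

Let every supply be $1$. In the first $T/n$ rounds, every agent demands $1$. Some agent $a$ obtains expected utility at most $T/n^2$ in these rounds. In the remaining rounds, $a$ demands $0$ and the others demand $1$. Offline, we can give the first $T/n$ rounds to $a$ and divide the rest equally among the others. Every agent then has utility $T/n$ and the whole supply is used, so this allocation is LMMF. \qed

\subsection{Proof of Theorem~\ref{thm:gsp}}

Consider a mechanism that is $\rho$-SI, asymptotically NW, and asymptotically LMMF. We use unit supplies and demands in $\{0,1\}$, and we describe a round by the set of agents with demand $1$.

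Let $X$ be the instance that repeats the three rounds $\{1,3\},\{1,2\},\{2\}$. Its LMMF utilities per period are $(1,1,1)$. Let $X'$ repeat the rounds $\{1,3\},\{2\},\{2\}$. Its LMMF utilities per period are $(\frac12,2,\frac12)$.

Let $k$ be large and let $M=\lceil6k/\rho\rceil$. The true instance consists of $k$ periods of $X$ followed by $M$ rounds $\{1,2\}$. Let $u_1$ and $u_2$ be the truthful utilities of agents $1$ and $2$ at horizon $3k+M$. Since the mechanism is online and asymptotically LMMF, each of them obtains $k+o(k)$ in the first $3k$ rounds. Together with $\rho$-SI, this gives
\[
u_1\ge k-o(k),\qquad u_2\ge\rho M/3\ge2k,\qquad u_1+u_2\le2k+M+o(k).
\]
Hence $M'=\lceil u_1-k/4\rceil$ lies between $0$ and $M$ for large $k$.

Now let agents $1$ and $2$ under-report so that the mechanism sees $k$ periods of $X'$, then $M'$ rounds $\{1\}$, and then $M-M'$ rounds $\{2\}$. Their true utilities are at least their utilities with respect to these reports. In the first $3k$ rounds, they obtain at least $k/2-o(k)$ and $2k-o(k)$, respectively. Since the mechanism is asymptotically NW, in the last $M$ rounds they obtain at least $M'-o(k)$ and $M-M'-o(k)$. Their totals are therefore at least
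\[
\frac k2+M'-o(k)\ge u_1+\frac k4-o(k)
\qquad\text{and}\qquad
2k+M-M'-o(k)\ge u_2+\frac k4-o(k).
\]
Both agents gain when $k$ is large, so the mechanism is not GSP. \qed

\end{document}
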